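# A Short Proof of Global Optimality for Action Dependency Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent reinforcement learning (MARL), agents that observe some of their teammates' actions can avoid the poor equilibria of independent policies. Ding, Tang and Jing proved that local optimality implies global optimality when the action dependency graph (ADG) is suitably matched to the coordination graph (CG). Their proof uses four lemmas followed by a backward induction. We prove the full theorem, for stochastic policies, by one induction on the number of agents and with no auxiliary lemma. Averaging out the last agent's action raises the payoff pointwise, preserves its expectation, and leaves a smaller instance of the same problem. The same step also identifies exactly which ADGs carry the guarantee, and it gives the convergence of action-dependent policy iteration.

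## 1 Introduction

A team whose members act independently can settle on a policy that is far from optimal, although no single member can improve it. Letting each agent observe all earlier actions removes this obstacle [3, 4], but the policy tables then grow exponentially with the size of the team.

Ding, Tang and Jing [1] showed that fewer observations suffice when the value function decomposes over a CG. Suppose that agent $i$ observes those earlier agents that have a CG neighbor among $i,\dots,n$. Their main theorem states that every locally optimal policy is then globally optimal.

The proof in [1] analyzes an agent in an arbitrary position. Such an agent has unobserved agents before it and reacting agents after it, and most of the work goes into separating these two groups. Is this analysis needed? We show that it is not. Nobody reacts to the last agent, and once that agent is averaged out, another agent is last.

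This paper makes three contributions. (i) We give a short, self-contained proof of the optimality theorem of [1]. This is our main purpose, and the whole proof is Appendix A. (ii) As a by-product, we weaken the graph condition to one that is necessary and sufficient. (iii) We recover the convergence theorem of [1] under the weaker condition. Nothing in (ii) or (iii) is used for (i).

## 2 Related Work

**Independent policy.** Policy iteration that updates one independent policy at a time reaches an agent-by-agent optimal policy, which may be globally suboptimal [3]. Appendix C reuses the monotonicity argument of that work.

**Coordination graph.** A value function that decomposes over a CG [5] can be maximized by variable elimination [6]. Assigning each term to its last variable, and passing the result of an elimination to an earlier variable, is bucket elimination [7]. Removing the last decision is likewise classical for decision networks [8] and for soluble limited memory influence diagrams [9]. Our proof borrows these ideas but invokes no theorem about them. What we add is the observation that the hypotheses of [1] pass directly to the reduced problem.

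**Action-dependent policy.** The closest work is [1], which is the source of the definitions below, of Theorem 4.2, and of the algorithm in Section 5. Its authors present the framework again in [2]. We had access only to the abstract of [2], so all numbering and comparisons refer to [1]. Related guarantees have been obtained for fully correlated subteams [10] and for linear quadratic regulation [11].

## 3 Preliminary

A cooperative Markov game has agents $\mathcal N=\{1,\dots,n\}$, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A_i$, a transition kernel $P$, a reward $r$, and a discount factor $\gamma\in[0,1)$. For $V:\mathcal S\to\mathbb R$, put

$$Q^V(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s'),$$

$$T_\pi V(s)=\sum_a\pi(a|s)Q^V(s,a),\qquad TV(s)=\max_aQ^V(s,a).$$

We use only the following textbook facts [12]. The value $V^\pi$ of a policy $\pi$ is the unique fixed point of $T_\pi$, and $Q^\pi=Q^{V^\pi}$. The optimal value $V^*$ is the unique fixed point of $T$. If $T_\pi V\ge V$, then $V^\pi\ge V$.

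### 3.1 Coordination Graph

**Definition 3.1.** We call an undirected graph $G_c=(\mathcal N,\mathcal E_c)$ a CG of $Q$ if $Q$ can be written as

$$Q(s,a)=\sum_{i\in\mathcal N}Q_i(s,a_i)+\sum_{(i,j)\in\mathcal E_c}Q_{ij}(s,a_i,a_j).\tag{1}$$

For $S\subseteq\mathcal N$, let $N_c(S)$ be the set of agents outside $S$ with a neighbor in $S$. Write $i^{[+]}=\{i,\dots,n\}$.

### 3.2 Action Dependency Graph

**Definition 3.2.** An ADG $G_d$ is a directed acyclic graph on $\mathcal N$, numbered so that the parent set $N_d(i)$ of agent $i$ lies in $\{1,\dots,i-1\}$. A policy is associated with $G_d$ if it is given as $\pi(a|s)=\prod_i\pi_i(a_i|s,a_{N_d(i)})$. We write $N_d[i]=N_d(i)\cup\{i\}$.

Fix a state $s$, a joint action $b$, and a set $C\subseteq\mathcal N$. Let the agents act in order, with those in $C$ *held* at their actions in $b$ and the others following $\pi$. The resulting expectation of a function $q:\mathcal A\to\mathbb R$ is

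$$\mathbb E_\pi[q\,\|\,b_C]=\sum_{a:\ a_C=b_C}q(a)\prod_{j\notin C}\pi_j(a_j|s,a_{N_d(j)}).\tag{2}$$

This is the expectation denoted by $\mathbb E_{\pi_{-C}}$ in [1]. It is defined even if $\pi$ never plays $b_C$. For $C=\emptyset$ we write $\mathbb E_\pi[q]$.

## 4 ADG with Optimality Guarantee

Local optimality means that no agent gains by deviating, whatever actions it observes.

**Definition 4.1.** A policy $\pi$ associated with $G_d$ is $G_d$-locally optimal if, at every state $s$, the function $q=Q^\pi(s,\cdot)$ satisfies

$$\mathbb E_\pi[q\,\|\,b_{N_d[i]}]\le\mathbb E_\pi[q\,\|\,b_{N_d(i)}]\qquad\text{for all }i\in\mathcal N,\ b\in\mathcal A.\tag{3}$$

Definition 4.1 of [1] asks that $\pi_i$ maximize the right side of (3) among all policies of agent $i$. The two formulations are equivalent: that side is linear in $\pi_i(\cdot|s,b_{N_d(i)})$, and the point mass at $b_i$ gives the left side.

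### 4.1 Coordination Polymatrix Game

A one-step game with three agents shows the idea. Let $q(a)=r_{12}(a_1,a_2)+r_{23}(a_2,a_3)$, and let $\pi$ be locally optimal for the ADG $1\to2\to3$. Let $u(a_2)$ be the average of $r_{23}$ under $\pi_3(\cdot|a_2)$, and let $v(a_1)$ be the average of $r_{12}+u$ under $\pi_2(\cdot|a_1)$. The conditions (3) for agents $3$, $2$ and $1$ are, in that order, the three inequalities

$$q(a)\ \le\ r_{12}(a_1,a_2)+u(a_2)\ \le\ v(a_1)\ \le\ \mathbb E_\pi[q].$$

Hence no joint action does better than $\pi$.

### 4.2 Optimality Guarantee

The following is Theorem 4.3 of [1].

**Theorem 4.2 (Optimality of ADG, proof in Appendix A).** *Suppose that $\pi$ is $G_d$-locally optimal, that $G_c$ is a CG of $Q^\pi$, and that*

$$N_d(i)=N_c(i^{[+]})\qquad\text{for all }i\in\mathcal N.\tag{4}$$

*Then $V^\pi=V^*$.*

**Remark 4.3.** Before its main induction, [1] establishes four statements for every position $i$:

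- an identity for the CG edges crossing that position (Lemma B.1);
- a containment for the parents of all later agents, by a separate induction (Lemma B.2);
- a splitting of $Q$ at that position (Lemma B.3);
- an equality between two sets of maximizing policies, taken under different expectations (Lemma B.4).

Our proof treats only the last agent. There the splitting is immediate, there are no later agents, and the comparison of maximizers is replaced by a subtraction. From [1] we retain the elementary inclusion $N_d(i)\subseteq N_d[i-1]$ and the closing use of the Bellman equation.

### 4.3 Finding Sparse ADGs

The proof shows which observations are actually needed. Let $R(i)$ be the set of agents $j<i$ that are joined to $i$ by a walk in $G_c$ whose interior vertices, if any, all exceed $i$. The vertex after $j$ on such a walk is at least $i$, so $R(i)\subseteq N_c(i^{[+]})$. Therefore (4), and even its relaxation $N_d(i)\supseteq N_c(i^{[+]})$, implies

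$$N_d(i)\supseteq R(i)\qquad\text{for all }i\in\mathcal N.\tag{5}$$

**Theorem 4.4 (Exact graph condition, proof in Appendix B).**

*(a) Theorem 4.2 holds with (5) in place of (4).*

*(b) If (5) fails, then some one-state game with binary actions, $\gamma=0$ and CG $G_c$ has a $G_d$-locally optimal policy that is not globally optimal.*

**Remark 4.5.** The set $R(i)$ is the neighborhood of $i$ at the moment it is eliminated in the order $n,\dots,1$ [13]. The minimum of $\max_i|R(i)|$ over all numberings is the treewidth of $G_c$ [14], while the minimum of $\max_i|N_c(i^{[+]})|$ is its pathwidth [15]. On a tree, for example, one observed action per agent suffices under (5), whereas the number required by (4) is unbounded over all trees.

## 5 Action-Dependent Policy Iteration

Algorithm 1 of [1] starts from a deterministic policy $\pi^0$ associated with $G_d$. It obtains $\pi^{k+1}$ from $\pi^k$ by the following *sweep*.

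1. Compute $Q^{\pi^k}$ and set $\pi=\pi^k$.
2. For $i=1,\dots,n$ in turn, and for all $s$ and $b_{N_d(i)}$, reset $\pi_i(s,b_{N_d(i)})$ to an action $b_i$ that maximizes $\mathbb E_\pi[Q^{\pi^k}(s,\cdot)\,\|\,b_{N_d[i]}]$.
3. Set $\pi^{k+1}=\pi$.

**Assumption 5.1.** In every sweep with $k\ge1$, an entry that is already a maximizer is left unchanged.

This holds automatically if the maximizers are unique, as assumed in [1]. The next result contains Theorems 5.2 and C.1 of that paper.

**Theorem 5.2 (Convergence, proof in Appendix C).** *There are $K\ge1$ and $V^\circ$ such that $V^{\pi^k}=V^\circ$ for all $k\ge K$. If $G_c$ is a CG of $Q^{V^\circ}$, and (5) and Assumption 5.1 hold, then $\pi^k=\pi^{K+n}$ for all $k\ge K+n$, and this policy is globally optimal.*

## 6 Conclusion

The optimality theorem for ADGs follows by repeating one operation: replace the last agent's payoff term by its average under that agent's policy. Local optimality says that each replacement raises the payoff pointwise, and after $n$ replacements only the value of the policy remains. The same operation gives the exact graph condition and the convergence of policy iteration.

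## A Proof of Optimality

**Proof of Theorem 4.2.** Fix a state $s$, omit it from the notation, and let $q=Q^\pi(s,\cdot)$. By (4), $N_d(i)$ consists of the agents $j<i$ that have a CG neighbor $k\ge i$. So it contains every earlier neighbor of $i$, and each of its members other than $i-1$ lies in $N_d(i-1)$. Assigning each term of (1) to its highest-numbered agent, we obtain

$$q(a)=\sum_{i=1}^n f_i(a_{N_d[i]}),\qquad N_d(i)\subseteq N_d[i-1]\quad(2\le i\le n).\tag{6}$$

We show by induction on $n$ that *for any $q$, $G_d$ and $\pi$ satisfying (3) and (6), we have $q(b)\le\mathbb E_\pi[q]$ for all $b$.*

**Base case.** For $n=1$ we have $N_d(1)=\emptyset$, and the claim is (3).

**Induction step.** Let $\pi_{-n}=(\pi_1,\dots,\pi_{n-1})$, and average out the last action:

$$\bar f(a_{N_d(n)})=\sum_{a_n}\pi_n(a_n|a_{N_d(n)})\,f_n(a_{N_d[n]}),\qquad \bar q=f_1+\dots+f_{n-1}+\bar f.$$

No agent observes $a_n$, and $f_1,\dots,f_{n-1}$ do not involve it. Summing over $a_n$ in (2) therefore gives

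$$\mathbb E_\pi[q\,\|\,b_C]=\mathbb E_{\pi_{-n}}[\bar q\,\|\,b_C]\qquad\text{whenever }n\notin C.\tag{7}$$

For the same reason, holding agent $n$ does not affect the expectations of $f_1,\dots,f_{n-1}$, so

$$\mathbb E_\pi[q\,\|\,b_{N_d[n]}]-\mathbb E_\pi[q\,\|\,b_{N_d(n)}]=f_n(b_{N_d[n]})-\bar f(b_{N_d(n)})=q(b)-\bar q(b).\tag{8}$$

By (8), condition (3) for agent $n$ says that $q\le\bar q$. By (7), condition (3) for the other agents says that $\pi_{-n}$ satisfies (3) for $\bar q$. Since $N_d(n)\subseteq N_d[n-1]$, we may absorb $\bar f$ into $f_{n-1}$, so $\bar q$ satisfies (6) with $n-1$ agents. The induction hypothesis and (7) with $C=\emptyset$ now give

$$q(b)\le\bar q(b)\le\mathbb E_{\pi_{-n}}[\bar q]=\mathbb E_\pi[q],$$

which completes the induction.

Thus, at every state, the maximum of $Q^\pi(s,\cdot)$ equals its average $V^\pi(s)$ under $\pi$. That is, $TV^\pi=V^\pi$, and so $V^\pi=V^*$. ∎

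## B Proof of the Exact Graph Condition

We begin with two observations. First, (7) and (8) hold for every policy associated with $G_d$, provided only that $q$ is the sum of a function of $a_1,\dots,a_{n-1}$ and a function of $a_{N_d[n]}$. For such $q$, with $\bar q$ its average over $a_n$ under $\pi_n$,

$$\pi\text{ satisfies (3) for }q\iff q\le\bar q\ \text{ and }\ \pi_{-n}\text{ satisfies (3) for }\bar q.\tag{9}$$

Second, let $q$ have CG $G_c$, and put $q_m=\max_{a_{m+1},\dots,a_n}q$. Then each $q_m$ has the form

$$q_m(a)=\sum_{i=1}^m g_{m,i}(a_{R(i)},a_i).\tag{10}$$

For $m=n$, assign each term of (1) to its highest-numbered agent. Passing from $m\ge2$ to $m-1$ replaces $g_{m,m}$ by its maximum over $a_m$, which is a function of $a_{R(m)}$. If $R(m)$ is empty, this is a constant and can be absorbed into any term. Otherwise let $p=\max R(m)$. Concatenating walks at $m$ shows that $R(m)\subseteq R(p)\cup\{p\}$, so the function can be absorbed into the $p$-th term. This proves (10).

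**Proof of Theorem 4.4(a).** Fix $s$ and let $q=Q^\pi(s,\cdot)$. Suppose that $m\ge2$ and that $(\pi_1,\dots,\pi_m)$ satisfies (3) for $q_m$, as it does when $m=n$. By (5) and (10), we may apply (9) to the first $m$ agents. This gives $q_m\le\bar q_m$, and hence $q_{m-1}\le\bar q_m$. An average cannot exceed the maximum, so $\bar q_m=q_{m-1}$. Thus $(\pi_1,\dots,\pi_{m-1})$ satisfies (3) for $q_{m-1}$, and by (7) the expected payoff is unchanged.

Descending to $m=1$, we get $\mathbb E_\pi[q]=\mathbb E_{\pi_1}[q_1]=\max q_1=\max q$. Therefore $TV^\pi=V^\pi$, and $V^\pi=V^*$. ∎

**Proof of Theorem 4.4(b).** Let $i$ be the largest index at which (5) fails. Choose $j\in R(i)\setminus N_d(i)$, and a walk $W$ from $j$ to $i$ whose interior vertices exceed $i$. With actions in $\{0,1\}$, take the reward

$$q(a)=a_j-2\sum_{(u,v)\in W}|a_u-a_v|,$$

where the sum runs over the edges of $W$. This function has CG $G_c$, and $q_i(a)=a_j-2|a_i-a_j|$. Indeed, the triangle inequality gives the upper bound, and setting all interior actions to $a_j$ attains it.

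Let agents $1,\dots,i$ always play $0$. Let each agent $m>i$ play a maximizer of $g_{m,m}(a_{R(m)},\cdot)$, which is allowed because $R(m)\subseteq N_d(m)$. Then $\bar q_m=q_{m-1}\ge q_m$ for all $m>i$. By (9), it remains to check (3) for $q_i$ and the first $i$ agents, none of whom reacts to any other.

- Agent $i$ faces $a_j=0$, since $j\notin N_d(i)$. Playing $1$ loses $2$.
- Agent $j$ faces $a_i=0$, since $i\notin N_d(j)$. Playing $1$ loses $1$.
- The actions of the remaining agents do not affect $q_i$.

So the policy is $G_d$-locally optimal. By (7) its value is $q_i(0,\dots,0)=0$, whereas $q(1,\dots,1)=1$. ∎

## C Proof of Convergence

As in [1], the values stabilize first, and the individual policies then stabilize from last to first.

**Proof of Theorem 5.2.** Consider the update of agent $i$ at state $s$ in sweep $k$, and let $b$ be the joint action played just before it. The update does not change what earlier agents play. So the payoffs under $Q^{\pi^k}(s,\cdot)$ before and after the update are the values of agent $i$'s objective, for the observation $b_{N_d(i)}$, at its old and new actions. Hence the payoff does not decrease.

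A full sweep therefore gives $T_{\pi^{k+1}}V^{\pi^k}\ge V^{\pi^k}$, and so $V^{\pi^{k+1}}\ge V^{\pi^k}$. There are finitely many deterministic policies, so $V^{\pi^k}$ equals some $V^\circ$ from some $K\ge1$ onward.

Fix $s$. Every sweep with $k\ge K$ uses the same function $q=Q^{V^\circ}(s,\cdot)$. By (5) and (10), agent $n$ maximizes $g_{n,n}(b_{R(n)},b_n)$ plus a quantity that does not depend on $b_n$. Its set of maximizers is thus the same in all these sweeps. By Assumption 5.1, $\pi_n$ never changes after the first of them.

From then on $\bar q=q_{n-1}$, and by (7) the other agents perform the same updates with $q_{n-1}$ in place of $q$. Repeating the argument fixes one more agent in each sweep, so $\pi^k=\pi^{K+n}$ for all $k\ge K+n$. A policy left unchanged by a sweep satisfies (3), and it is globally optimal by Theorem 4.4(a). ∎
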